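# Fairness with respect to All Stereotype Predictors: Three Erase Accuracy, Four Stand for All

Claude

*Autonomous unpublished manuscript*

## Abstract

A protected group can be stereotyped in many ways, and a decision-making model should ideally be fair with respect to all of them. Livni Navon, Reingold and Shen (2025) formalized this goal through *stereotype predictors*, and built one distribution on which it forces a nearly constant model. We determine what the goal costs on every distribution whose features carry some information about the group, for calibrated stereotypes that may use a random seed. Every bounded function is an affine combination of three such stereotypes. Hence three of them always suffice to make demographic parity incompatible with beating a constant predictor, while two do not. Our main result is a Helly-type theorem: at every positive tolerance and for every convex loss, some four stereotypes are as restrictive as all of them together, up to a universal factor in the tolerance. We also show that a model's worst parity violation is determined, up to a universal factor, by the histogram of its scores, regardless of who receives them. This gives a near-optimal post-processing algorithm that looks at no stereotype and no individual's group label.

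## 1 Introduction

A model can treat two groups equally on average and still penalize the people who look most typical of one of them. Livni Navon et al. (2025) capture this harm with a *stereotype predictor*, a score of how strongly an individual is associated with the group. They call a model fair if its covariance with that score is small. Different features, datasets and concepts of stereotype give different scores, so a central question of their work is whether many stereotypes can be handled together.

Their answer is an example. On a population of four cells, parity with respect to four calibrated stereotypes leaves only nearly constant predictors. They suggest that something similar can occur on real data as stereotypes accumulate, and they recommend choosing stereotypes that do not conflict.

The example leaves the general situation unclear. Each stereotype imposes one linear constraint, so a population of $n$ types might be expected to tolerate almost $n$ of them. Calibrated stereotypes all predict the same attribute, so they might be expected to be harmless when the outcome is unrelated to the group. We show that both expectations are wrong, and we characterize the cost of fairness to all calibrated stereotypes.

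### 1.1 Our Contributions

**The Cost of Multiple Stereotypes:** We answer three questions.

- *How many stereotypes does it take to erase all accuracy?* Three, whatever the size of the population and even if the outcome is independent of the group (Theorem 5.1, Corollary 5.2). The same holds for equal opportunity when outcome probabilities are bounded away from zero. For demographic parity, two are not always enough (Lemma 5.3).

- *Is fairness to all stereotypes harder than fairness to a few?* Only by a constant factor. If a convex set of models contains none that is $\alpha$-fair to all stereotypes, then some four stereotypes exclude all of these models at tolerance $\alpha/4000$ (Theorem 5.4). This covers demographic parity, equal opportunity and multiaccuracy.

- *Do accurate stereotypes or group fairness help?* Exact parity can erase all accuracy even for stereotypes arbitrarily close to Bayes optimal (Theorem 5.7). Reassigning a model's scores among individuals changes its worst parity violation by a factor of at most 32. Making the scores independent of the group at best halves it (Theorem 5.8).

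**A Post-Processing Algorithm for All Stereotypes:** Isotonic regression with one linear constraint gives demographic parity with respect to every calibrated stereotype. Applied to the Bayes predictor, it is optimal up to a constant factor in the tolerance (Theorem 6.1).

## 2 Related Work

**Impossibility Results** The closest results are Lemmas 5.4 and 5.5 of Livni Navon et al. (2025), which concern the example above. Pinzón et al. (2021) construct distributions on which equal opportunity forces trivial accuracy. The incompatibility theorem of Kleinberg et al. (2016) and the lower bounds of Zhao & Gordon (2022) require unequal base rates. Smola & Smola (2026) show that no finite checklist of linear tests certifies that two groups are identically distributed, and that combining dense checklists removes all signal when base rates differ. Our impossibility uses one fairness notion and three constraints, with no condition on base rates.

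**Proxy Fairness** Diana et al. (2022) and Elzayn et al. (2023) give conditions under which a proxy measures or bounds the disparity of the true group. We study the constraints that all calibrated proxies impose jointly.

**Calibrated Forecasts** The possible joint laws of several calibrated forecasts are known as coherent distributions (Burdzy & Pitman, 2020; Arieli et al., 2021). Kravchenko (2024) determines when the sum of two forecasts can be a prescribed affine function of the predicted event. Lemma 5.3 uses a ladder argument of the same kind. We instead prescribe an arbitrary function of the individual. Maximizing covariance over calibrated forecasts is the disclosure problem of Rayo & Segal (2010) and the transport problem of Kramkov & Xu (2019). These works describe the optimizers, and pooling states in pairs is a standard device there. Theorem 5.8 estimates the largest absolute covariance from the marginals alone.

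**Representation Theorems** Dimension-free Helly theorems for general convex sets lose an additive error of order $1/\sqrt{k}$ when $k$ constraints are kept (Adiprasito et al., 2020). For stereotypes we lose only a constant factor with $k=4$. We use two classical ideas: the urn of Blackwell & MacQueen (1973), and the expression of a mean-zero variable as a difference of identically distributed variables, as in Kwapień's theorem (see Ber et al., 2021).

## 3 Preliminaries

Let $\mathcal X$ be a finite or countable set of individuals, and let $(x,g,y)\sim\mathcal D$, with group $g\in\{0,1\}$ and outcome $y\in\{0,1\}$. Each $x$ has probability $P(x)>0$, and $0<\mathbb E[y]<1$. Write
$$p^*(x)=\Pr[y=1\mid x],\qquad v(x)=\Pr[g=1\mid x],\qquad \mu=\mathbb E[g],\qquad \delta=\tfrac12\,\mathbb E|v-\mu|.$$
We assume throughout that $\delta>0$, meaning that $v$ is not constant. In Livni Navon et al. (2025), $g$ is a function of $x$, so $v=g$ and $\delta=\mu(1-\mu)$.

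Each individual also has a *seed* $\omega$, uniform on $[0,1]$ and independent of $(x,g,y)$. It can be viewed as an irrelevant feature. A *predictor* is a measurable function $p(x,\omega)\in[0,1]$, and it is *unseeded* if it ignores $\omega$. We write $\bar p(x)=\mathbb E[p\mid x]$. All predictors see the same seed, so our lower bounds cover models that read the stereotypes' values.

For a bounded random variable $f$, let $q_f$ be its quantile function. Let $C_+(f)$ and $C_-(f)$ be the largest and smallest covariance over all couplings of the laws of $f$ and $v$, so that $C_-\le 0\le C_+$. By the Fréchet–Hoeffding inequality, these are attained by the increasing and decreasing couplings. Thus
$$\Phi(f):=C_+(f)-C_-(f)=\int_0^1 q_f(t)\,\psi(t)\,dt,\qquad \psi(t):=q_v(t)-q_v(1-t).$$

## 4 Auditing Against All Stereotypes

**Definition 4.1** (Calibrated Stereotype). *A predictor $s$ is a calibrated stereotype if $\mathbb E[g\mid s]=s$. Equivalently, $\mathbb E[(v-s)\varphi(s)]=0$ for every bounded measurable $\varphi$.*

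Livni Navon et al. (2025) require only that $\Pr[g=1\mid s]$ increase with $s$. Every calibrated stereotype satisfies their definition, and each of their stereotypes becomes calibrated after a monotone rescaling. From now on, "stereotype" means calibrated stereotype. We use their three fairness notions.

**Definition 4.2** (Fairness With Respect To a Stereotype). *A predictor $p$ is $\alpha$-fair to $s$ in the sense of*

- *demographic parity if $|\mathrm{Cov}(p,s)|\le\alpha$;*
- *equal opportunity if $|\mathrm{Cov}(p,s\mid y=1)|\le\alpha$;*
- *multiaccuracy if $|\mathrm{Cov}(p,s)-\mathrm{Cov}(y,s)|\le\alpha$.*

Each condition reads $|\mathrm{Cov}(Tp,s)|\le\alpha$, where, respectively,
$$Tp=p,\qquad Tp=\frac{p^*\,(p-\mathbb E[p\mid y=1])}{\mathbb E[y]},\qquad Tp=p-p^*.$$
The map $T$ is affine and continuous in $L^2$, and $\mathbb E[Tp\mid x]=T\bar p$. The worst violation of an unseeded $p$ is $N(Tp)$, where
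$$N(f):=\sup_s|\mathrm{Cov}(f,s)|.$$

Choosing between two stereotypes by an independent coin gives another stereotype. Therefore
$$\mathcal K:=\big\{\theta(\bar s-\mu)-(1-\theta)(\bar s'-\mu)\ :\ s,s'\text{ stereotypes},\ \theta\in[0,1]\big\}$$
is convex and symmetric, and $N(f)=\sup_{h\in\mathcal K}\mathbb E[hf]$ for every bounded function $f$ of $x$.

## 5 The Cost of Fairness to Multiple Stereotypes

### 5.1 How Many Stereotypes Does It Take to Erase All Accuracy?

Although all stereotypes predict the same group, three of them can encode any function. The proofs for this subsection are in Appendix A.

**Theorem 5.1.** *For every $h:\mathcal X\to[0,1]$ there are stereotypes $s_1,s_2,s_3$ and numbers $\lambda_1,\lambda_2,\lambda_3$ such that, almost surely,*
$$h(x)-\mathbb E[h]=\sum_{j=1}^3\lambda_j(s_j-\mu),\qquad\text{with}\qquad\sum_j|\lambda_j|\le\frac{30}{\delta}.$$

The idea is to hide $h$ in a cyclic shift of uniform noise, which does not affect calibration. The difference of two stereotypes then reveals $h$ up to a carry bit, and the carry bit can be made into a third stereotype. Given a few population averages, evaluating all three takes one call to $h$ and one to a classifier for $g$.

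**Corollary 5.2.**

1. *There are three stereotypes such that every predictor $p$ with $\alpha$-demographic parity to them satisfies*
$$|\mathrm{Cov}(p,y)|\le 30\alpha/\delta,\qquad \mathbb E[(p-y)^2]\ge\mathrm{Var}(y)-60\alpha/\delta.$$
2. *If $p^*\ge\beta>0$, the same holds for equal opportunity, with $\beta\delta$ in place of $\delta$.*
3. *For every $h:\mathcal X\to[0,1]$ there are three stereotypes such that $\alpha$-multiaccuracy to them implies $|\mathrm{Cov}(p-y,h)|\le30\alpha/\delta$.*

*In parts 1 and 2 with $\alpha=0$, the predictor is no better than a constant under any convex loss.*

The rate $\alpha/\delta$ in part 1 is attained. For $\epsilon=\alpha/\delta\le1$, the predictor $\mathbb E[y]+\epsilon(p^*-\mathbb E[y])$ has $\alpha$-parity to every $s$, because $|\mathrm{Cov}(p^*,s)|\le\frac12\mathbb E|s-\mu|\le\delta$. Its squared loss is at most $\mathrm{Var}(y)-\epsilon\,\mathrm{Var}(p^*)$. The number three is also optimal.

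**Lemma 5.3.** *There is a distribution on which, for any two stereotypes, some predictor has exact demographic parity to both and squared loss below $\mathrm{Var}(y)$.*

For atomless feature distributions no seed is needed. Part 1 then holds with deterministic stereotypes, up to an arbitrarily small additive error (Remark A.1).

> Keeping a list of stereotypes short and calibrated does not make it safe. On every population, some list of three leaves no useful model with exact parity.

### 5.2 Is Fairness to All Stereotypes Harder Than Fairness to a Few?

At larger tolerances useful models exist, and one might expect the cost to keep growing as stereotypes are added. Our main theorem says that four stereotypes already account for it. The proofs are in Appendix B.

**Theorem 5.4.** *Fix one of the three fairness notions and $\alpha>0$. Let $\mathcal P$ be a convex set of unseeded predictors, none of which is $\alpha$-fair to all stereotypes. Then there are four stereotypes such that no predictor $p$ with $\bar p\in\mathcal P$ is $(\alpha/4000)$-fair to all four.*

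The constant does not depend on the population, the size of the group, or $\delta$. For a bounded loss $\ell(p,y)$ that is convex in $p$, let $\mathrm{OPT}(\alpha)$ be the infimum of $\mathbb E[\ell(p,y)]$ over unseeded predictors that are $\alpha$-fair to all stereotypes.

**Corollary 5.5.** *For every such loss and every $\alpha>0$, there are four stereotypes such that every predictor that is $(\alpha/4000)$-fair to them has loss at least $\mathrm{OPT}(\alpha)$.*

A minimax argument gives one function $h\in\mathcal K$ that detects every model in $\mathcal P$. This is not yet enough, because $h$ matches a combination of stereotypes only on average over the seed. A model that reads the stereotypes could use their fluctuations to cancel its covariance with them. The main work is to remove those fluctuations exactly.

**Theorem 5.6.** *For every $h\in\mathcal K$ there are four stereotypes with $s_1-s_2+s_3-s_4=h(x)/768$ almost surely.*

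> Up to a constant factor in the tolerance, protecting against all stereotypes costs no more than protecting against the worst four.

### 5.3 Do Accurate Stereotypes or Group Fairness Help?

One natural safeguard is to admit only stereotypes that predict the group almost optimally. Under exact parity this fails. The proofs are in Appendix C.

**Theorem 5.7.** *For every $\epsilon>0$ there are four stereotypes with $\mathbb E[(s_j-v)^2]\le\epsilon$ such that every predictor $p$ with exact demographic parity to them satisfies*
$$\mathbb E[(p-y)^2]\ge\mathbb E\big[(\mathbb E[y\mid v]-y)^2\big].$$

If $y$ is independent of $v$, then $p^*$ itself has exact group parity, and yet no predictor with exact parity to these four beats a constant. Exactness matters here, since $|\mathrm{Cov}(p,s_j)-\mathrm{Cov}(p,g)|\le\sqrt\epsilon/2$.

A second safeguard is to make the model fair to the group itself. This changes the worst violation by at most a constant factor.

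**Theorem 5.8.** *Every bounded $f:\mathcal X\to\mathbb R$ satisfies*
$$\tfrac1{32}\Phi(f)\ \le\ N(f)\ \le\ \max\{C_+(f),-C_-(f)\}\ \le\ \Phi(f).$$
*If $f$ is independent of $v$, then $N(f)\ge\frac12\max\{C_+(f),-C_-(f)\}$, and the factor $\frac12$ is optimal.*

Taking $f=Tp$ gives an audit for each of the three notions. When $v=g$ and $\mu\le\frac12$, the formula becomes
$$\Phi(f)=\mu\cdot\big(\text{mean of the top $\mu$-fraction of $f$}-\text{mean of the bottom $\mu$-fraction of $f$}\big).$$
In this case, a model whose scores are independent of the group has at least half the worst parity violation of the most discriminatory assignment of the same scores.

> To reduce the worst parity violation by more than a constant factor, one must change the histogram of the scores. Reassigning them is not enough.

## 6 Post-Processing for All Stereotypes

Theorem 5.8 replaces infinitely many constraints by one. For nondecreasing $\varphi$, the quantity $\Phi(\varphi(p_0))$ is linear in $\varphi$.

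---

**Algorithm 1:** Group-Blind Post-Processing

**Input:** an unseeded predictor $p_0$, the law of $v$, and a tolerance $\alpha$.

Find a nondecreasing $\varphi:[0,1]\to[0,1]$ that minimizes $\mathbb E[(\varphi(p_0)-p_0)^2]$ subject to
$$\int_0^1\varphi(q_{p_0}(t))\,\psi(t)\,dt\le\alpha.$$

**Output:** $\varphi(p_0)$.

---

This is a projection onto a nonempty closed convex subset of $L^2$. When $v=g$, all it needs to know about the group is its size.

**Theorem 6.1.** *The output has $\alpha$-demographic parity to every stereotype. If $p_0=p^*$, its squared loss is at most $\mathrm{OPT}(\alpha/32)$.*

The proof is in Appendix D. By Corollary 5.5, for $p_0=p^*$ and $\alpha>0$ there are also four stereotypes against which no method has smaller squared loss at tolerance $\alpha/128000$. This includes methods that are given the four stereotypes and all features.

## 7 Discussion

**Stereotypes Should Be Assessed Jointly** Livni Navon et al. (2025) advise avoiding stereotypes that are strongly associated with the outcome. When $y$ is independent of $v$, each stereotype in Theorem 5.7 has arbitrarily small covariance with $y$, yet exact parity to all four erases all accuracy. The relevant question for a list is whether a combination of its members, with moderate coefficients, approximates $p^*$.

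**Multiaccuracy** Multiaccuracy escapes the loss of accuracy because $p^*$ satisfies it. However, restricting its tests to stereotypes of one group does not simplify it. By Corollary 5.2(3), any $k$ tests can be simulated by $3k$ stereotypes, with a factor $30/\delta$ in the tolerance.

## 8 Conclusion

Conflict between stereotypes is present in every population whose features say something about the group. Three calibrated stereotypes can erase all accuracy, and four capture the cost of all of them at any positive tolerance. For demographic parity, a monotone rescaling attains that cost up to a constant factor in the tolerance.

**Limitations and Future Work** Our stereotypes are chosen with knowledge of the task, so the results do not say how often independently trained stereotypes conflict. The guarantees for all stereotypes concern calibrated ones, and all statements are at the population level. The constants 30, 32 and 4000 are not optimized. We do not know the smallest number that can replace four in Theorem 5.4.

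## References

- K. Adiprasito, I. Bárány, N. Mustafa, T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete & Computational Geometry*, 2020.
- I. Arieli, Y. Babichenko, F. Sandomirskiy, O. Tamuz. Feasible joint posterior beliefs. *Journal of Political Economy*, 2021.
- A. Ber, M. Borst, F. Sukochev. Full proof of Kwapień's theorem on representing bounded mean zero functions on $[0,1]$. *Studia Mathematica*, 2021.
- D. Blackwell, J. MacQueen. Ferguson distributions via Pólya urn schemes. *Annals of Statistics*, 1973.
- K. Burdzy, J. Pitman. Bounds on the probability of radically different opinions. *Electronic Communications in Probability*, 2020.
- E. Diana, W. Gill, M. Kearns, K. Kenthapadi, A. Roth, S. Sharifi-Malvajerdi. Multiaccurate proxies for downstream fairness. *FAccT*, 2022.
- H. Elzayn, E. Black, P. Vossler, N. Jo, J. Goldin, D. Ho. Estimating and implementing conventional fairness metrics with probabilistic protected features. arXiv:2310.01679, 2023.
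- J. Kleinberg, S. Mullainathan, M. Raghavan. Inherent trade-offs in the fair determination of risk scores. arXiv:1609.05807, 2016.
- D. Kramkov, Y. Xu. An optimal transport problem with backward martingale constraints motivated by insider trading. arXiv:1906.03309, 2019.
- E. Kravchenko. Coherent distributions: Hilbert space approach and duality. arXiv:2405.04375, 2024.
- I. Livni Navon, O. Reingold, J. H. Shen. Fairness with respect to stereotype predictors: Impossibilities and best practices. *TMLR*, 2025.
- I. Pinelis. Optimal two-value zero-mean disintegration of zero-mean random variables. arXiv:0803.2068, 2008.
- C. Pinzón, C. Palamidessi, P. Piantanida, F. Valencia. On the impossibility of non-trivial accuracy under fairness constraints. arXiv:2107.06944, 2021.
- L. Rayo, I. Segal. Optimal information disclosure. *Journal of Political Economy*, 2010.
- M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.
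- D. M. Smola, A. Smola. The Pokémon theorem: Fairness criteria can't catch 'em all. arXiv:2605.09221, 2026.
- H. Zhao, G. Gordon. Inherent tradeoffs in learning fair representations. *JMLR*, 2022.

## A Proofs for Three Stereotypes

We specify predictors by their joint law given $x$. Any such law can be generated from the seed.

*Proof of Theorem 5.1.* Let $z=\mathbf 1[v>\mu]$ and $w=(z-\mathbb E[z])/\delta$. Since $\mathrm{Cov}(z,v)=\delta$,
$$\mathbb E[w]=0,\qquad\mathbb E[wv]=1,\qquad|w|\le1/\delta.$$
(Any classifier $z$ with $\mathrm{Cov}(z,g)>0$ also works, with that covariance in place of $\delta$.) Put $\eta=\delta/5$. Let $f=\pm(h-\mathbb E[h])$, with the sign chosen so that $\mathbb E[fv]\ge0$.

Let $\nu$ be the uniform law of $(a,b,e)$ on $[-2\eta,2\eta)^2\times\{-\eta,\eta\}$. Given $x$, draw $(a,b,e)$ with density $1+(2a+e)w(x)$ relative to $\nu$. This is a probability density because $|2a+e|\le\delta$ and $2a+e$ has mean zero under $\nu$. Since $\mathbb E[w]=0$, the unconditional law of $(a,b,e)$ is $\nu$. Bayes' rule gives
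$$\mathbb E[v\mid a,b,e]=\mu+2a+e.\tag{1}$$

**First stereotype.** Let $s_1=\mu+a+b+e$. Since $\nu$ is invariant under exchanging $a$ and $b$, (1) gives $\mathbb E[v\mid s_1]=s_1$.

**Second stereotype.** Let $r=b+e+\eta f(x)$, which lies in $[-4\eta,4\eta)$. Let $\zeta=1$ if $r\ge0$ and $\zeta=-1$ otherwise, and put $b'=r-2\eta\zeta$. Then $b'\in[-2\eta,2\eta)$ and
$$b'\equiv b+e+\eta f(x)+2\eta\pmod{4\eta}.$$
Given $(x,a,e)$, the variable $b$ is uniform, and hence so is $b'$. Thus $(x,a,b',e)$ has the same law as $(x,a,b,e)$, and $\mathbb E[v\mid a,b']=\mu+2a$. By symmetry again, $s_2=\mu+a+b'$ is calibrated.

**Third stereotype.** We have $\mathbb E[\zeta\mid x,a,e]=(e+\eta f(x))/(2\eta)$, so $\mathbb E[\zeta]=0$. By (1), $\mathbb E[ve]=\eta^2$. Hence
$$\kappa:=\mathbb E[v\zeta]=\tfrac12(\eta+\mathbb E[fv])\ge\eta/2.$$
Since $\zeta$ is an unbiased sign, $s_3:=\mathbb E[v\mid\zeta]=\mu+\kappa\zeta$.

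All three are conditional expectations of $v$, so they lie in $[0,1]$. Finally, $s_1-s_2=2\eta\zeta-\eta f$, which rearranges to
$$f=\frac{s_2-s_1}{\eta}+\frac2\kappa(s_3-\mu).$$
The absolute values of the coefficients sum to at most $6/\eta=30/\delta$. □

*Proof of Corollary 5.2.* By Theorem 5.1, $\alpha$-fairness to the three stereotypes implies $|\mathrm{Cov}(Tp,h)|\le30\alpha/\delta$. This is part 3.

For part 1, take $h=p^*$. Then use $\mathrm{Cov}(p,p^*)=\mathrm{Cov}(p,y)$ and $\mathbb E[(p-y)^2]\ge\mathrm{Var}(y)-2\,\mathrm{Cov}(p,y)$.

For part 2, take $h=\beta/p^*$. Then
$$\mathrm{Cov}(Tp,h)=\frac{\beta\,(\mathbb E[p]-\mathbb E[p\mid y=1])}{\mathbb E[y]}=-\frac{\beta\,\mathrm{Cov}(p,y)}{\mathbb E[y]^2}.$$

If $\mathrm{Cov}(p,y)=0$, then $\mathbb E[p\mid y]=\mathbb E[p]$. Jensen's inequality given $y$ shows that the constant $\mathbb E[p]$ has no larger convex loss. □

**Remark A.1** (Removing the seed). Suppose instead that $x$ has an atomless distribution. Let $\tilde x$ record $\mathbf 1[v>\mu]$ and which of finitely many intervals of length $\epsilon$ contains $p^*(x)$. The measures $A\mapsto\Pr[x\in A,\ \tilde x=c,\ g=i,\ y=j]$ are atomless and finite in number. By Lyapunov's convexity theorem, any set can be split into halves under all of them simultaneously. Repeated halving defines the binary digits of a function $\omega(x)$ that is uniform and independent of $(\tilde x,g,y)$.

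Apply Theorem 5.1 to $\tilde x$ with this seed and $h=\mathbb E[y\mid\tilde x]$. The value of $\delta$ is unchanged, and $|h-p^*|\le\epsilon$. The resulting stereotypes are exactly calibrated functions of $x$, and $\alpha$-parity to them implies $|\mathrm{Cov}(p,y)|\le30\alpha/\delta+\epsilon$.

*Proof of Lemma 5.3.* Let $\mathcal X=\{0,1\}\times\mathbb N$, with every point of positive probability, and let $g$ be the first coordinate. Choose the numbers $p^*(x)$ linearly independent over $\mathbb Q$, in $(2/3,1)$ when $g=1$ and in $(0,1/3)$ when $g=0$.

It suffices to show that $p^*\notin\mathrm{span}(1,s_1,s_2)$. The residual $r$ of its projection onto this span is then bounded and nonzero. For small $\epsilon>0$, the predictor $\mathbb E[y]+\epsilon r$ has exact parity and loss $\mathrm{Var}(y)-(2\epsilon-\epsilon^2)\mathbb E[r^2]$.

Suppose that $p^*=A_1(s_1)+A_2(s_2)$, with $A_1,A_2$ affine, on a set $G_0$ of points $\xi=(x,\omega)$ of full measure. Fix regular conditional laws given each $s_j$. For any $G_k$ of full measure and almost every value $t$ of $s_j$, the law given $s_j=t$ is carried by $G_k\cap\{s_j=t\}$ and gives group 1 probability $t$. Let $G_{k+1}$ consist of the points of $G_k$ at which both stereotypes take such values. Then $G=\bigcap_kG_k$ has full measure. If $\xi\in G$ and $0<s_j(\xi)<1$, some point of $G$ in the opposite group has the same value of $s_j$.

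From any $\xi\in G$, walk through $G$, switching group at each step and preserving $s_1$ and $s_2$ alternately. Do this in two directions, one starting with $s_1$ and the other with $s_2$. Stop a direction when the value to be preserved is 0 or 1. Over any $m$ consecutive points, the sum
$$\Sigma=\sum_{i=1}^m(2g(\xi_i)-1)\,p^*(\xi_i)$$
telescopes to two end terms of the form $\pm A_j(s_j)$. So $\Sigma$ is bounded independently of $m$. But $\Sigma\ge\lfloor m/2\rfloor/3-1$, so both directions stop.

For the complete walk, both end terms have the form $\pm A_j(0)$ or $\pm A_j(1)$. Hence $\Sigma$ lies in a fixed finite set. By linear independence, each number in that set has at most one expansion as a finite integer combination of the values $p^*(x)$. An individual always enters $\Sigma$ with the same sign, so the starting individual has a nonzero coefficient. Thus only finitely many individuals occur in $G$, a contradiction. □

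## B Proofs for Four Stereotypes

The calibration condition is additive. We may therefore use the seed to cut each mass $P(x)$ into pieces, gather the pieces into blocks, and check calibration within each block.

Call a random variable $D$ *realizable* if there are stereotypes $s,s'$ such that $(x,s-s')$ has the same law as $(x,D)$. Choosing between two realizable variables by an independent coin gives a realizable variable.

### B.1 Writing $h$ as a Flow

Fix $h=\theta(\bar s-\mu)-(1-\theta)(\bar s'-\mu)\in\mathcal K$. Let $\pi_s$ be the law of two individuals $(x,x')$ drawn independently given a common value of $s$. It is symmetric, has both marginals $P$, and satisfies $\mathbb E[v(x')\mid x]=\bar s(x)$. With $\pi_0=P\otimes P$, define a law $\pi$ and a symmetric function $\sigma(x,x')\in[-1,1]$ by
$$\pi=\tfrac12\pi_0+\tfrac\theta2\pi_s+\tfrac{1-\theta}2\pi_{s'},\qquad \sigma\pi=\tfrac{2\theta-1}2\pi_0-\tfrac\theta2\pi_s+\tfrac{1-\theta}2\pi_{s'}.$$
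Write $v'=v(x')$, $\Delta=|v-v'|$ and $\Lambda(x)=\mathbb E_\pi[\Delta\mid x]$. Then
$$\mathbb E_\pi[\sigma\,(v-v')\mid x]=\tfrac12\big[(2\theta-1)(v-\mu)-\theta(v-\bar s)+(1-\theta)(v-\bar s')\big]=\tfrac12h(x).\tag{2}$$
In particular, $|h|\le2\Lambda$. Since $\pi\ge\pi_0/2$, we have $\Lambda(x)\ge\frac12\sum_{x''}P(x'')|v(x)-v(x'')|>0$. The triangle inequality now gives
$$\Delta\le2\big(\Lambda(x)+\Lambda(x')\big)\qquad\text{for all }x,x'.\tag{3}$$
From here on we use only $\pi$, $\sigma$, (2) and (3), and we reuse the letters $s,s'$.

### B.2 Matching the Mean

**Claim B.1.** *On a block where $v$ has mean $t$, and for any integer $n\ge1$, there are $s,s'$ calibrated on the block with $s-s'=(v-t)/n$.*

*Proof.* Let $v_1=v(x)$. Given $v_1,\dots,v_k$, choose $v_{k+1}$ uniformly among $k+1$ options: a copy of one of $v_1,\dots,v_k$, or a fresh sample from the block's law of $v$. This urn sequence is exchangeable (Blackwell & MacQueen, 1973). Put
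$$s=\frac{v_1+v_2+\dots+v_n}n,\qquad s'=\frac{t+v_2+\dots+v_n}n.$$
Exchangeability gives $\mathbb E[v_1\mid s]=s$. It also lets us treat $v_1$ as the last draw, so $\mathbb E[v_1\mid v_2,\dots,v_n]=s'$. □

**Claim B.2.** *There is a realizable $D_1$ with $\mathbb E[D_1\mid x]=h(x)/192$ and $|D_1|\le\Lambda(x)/16$.*

*Proof.* For each pair with $\pi(x,x')>0$ and $\Delta>0$, let
$$d=\min\{\Lambda(x),\Delta\},\qquad d'=\min\{\Lambda(x'),\Delta\},\qquad W(x,x')=\frac{d+d'}{d}.$$
By (3), $d+d'\ge\Delta/2$. Also, $W(x,x')\le1+\Delta/d\le2+\Delta/\Lambda(x)$.

Form one block for each such unordered pair. It takes mass $\pi(x,x')W(x,x')/3$ from $x$ and mass $\pi(x,x')W(x',x)/3$ from $x'$. The total mass taken from $x$ is at most
$$\tfrac13P(x)\,\mathbb E_\pi[2+\Delta/\Lambda(x)\mid x]=P(x),$$
so these blocks can be formed. On unused mass, set $s=s'=v$.

The mean $t$ of $v$ in the block satisfies
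$$v-t=\frac{d}{d+d'}(v-v')=\frac{v-v'}{W(x,x')},\qquad |v-t|\le2d\le2\Lambda(x).$$
Apply Claim B.1 in the block with $n=32$, and exchange $s$ and $s'$ with probability $(1-\sigma(x,x'))/2$. Since $\sigma$ is symmetric, this probability is constant on the block, so calibration is preserved. Then $D_1=s-s'$ satisfies $|D_1|\le\Lambda(x)/16$. By (2),
$$\mathbb E[D_1\mid x]=\sum_{x'}\frac{\pi(x,x')W(x,x')}{3P(x)}\cdot\frac{\sigma(x,x')(v-v')}{32\,W(x,x')}=\frac{h(x)}{192}.\qquad\square$$

### B.3 Cancelling the Noise

**Claim B.3.** *Suppose that, given each $x$, the variable $D$ has mean zero, equals zero with probability at least $1/4$, and lies in an interval of length $\Lambda(x)/8$. Then $D$ is realizable.*

*Proof.* For each $x$, set aside mass $P(x)/4$ on which $D=0$, and call it the *reserve*. On the remaining mass, $D$ still has mean zero. A mean-zero law is a mixture of mean-zero laws on at most two points of its support (see Pinelis, 2008). Sample one component. If it is the point 0, set $s=s'=v$. Otherwise it takes a value $a>0$ with probability $b/L$ and a value $-b<0$ with probability $a/L$, where $L=a+b\le\Lambda(x)/8$.

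In the latter case, choose a partner $x'$ with probability proportional to
$$\pi(x'\mid x)\,\Delta\,\mathbf 1[\Delta\ge\Lambda(x)/2].$$
The normalizing constant is at least $\Lambda(x)/2$. So $x'$ is chosen with probability at most $2\pi(x'\mid x)\Delta/\Lambda(x)$, and always $L\le\Delta/4$.

Let $I=[c,c+L]$ be the interval of length $L$ that starts at $v(x)$ and extends toward $v(x')$. Draw $s$ uniformly from $I$, and set
$$s'=\begin{cases}s-a&\text{if }s\ge c+a,\\ s+b&\text{otherwise.}\end{cases}$$
Then $s'$ is also uniform on $I$, and $s-s'$ has the required two-point law. Consequently, on this part of the population, $(x,x',s)$ and $(x,x',s')$ have the same sub-probability law $M$.

It remains to restore calibration. For $t\in I$, let
$$\rho(x,x',t)=\frac{|t-v(x)|}{|v(x')-t|}\le\frac{L}{\Delta-L}\le\frac{\Lambda(x)}{6\Delta}.$$
In the reserve of $x'$, assign $s=s'=t$ according to the measure $\sum_x\rho(x,x',t)\,M(x,x',dt)$. The mass this requires is at most
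$$\sum_x\frac34P(x)\cdot\frac{2\pi(x'\mid x)\Delta}{\Lambda(x)}\cdot\frac{\Lambda(x)}{6\Delta}\le\frac14\sum_x\pi(x,x')=\frac{P(x')}4,$$
where the first sum runs over those $x$ that can choose $x'$. So the reserve suffices. On the rest of it, set $s=s'=v$.

For every bounded measurable $\varphi$, both $\mathbb E[(v-s)\varphi(s)]$ and $\mathbb E[(v-s')\varphi(s')]$ now equal
$$\int\big[(v(x)-t)+\rho(x,x',t)(v(x')-t)\big]\varphi(t)\,dM.$$
The bracket vanishes because $t$ lies between $v(x)$ and $v(x')$. □

### B.4 Completing the Proofs

*Proof of Theorem 5.6.* Let $h_0=h/768$, so that $|h_0|\le\Lambda/384$. Let $D_2$ equal $-h_0(x)$, $0$ or $h_0(x)$, each with probability $1/3$. It is realizable by Claim B.3.

Let $D$ equal $D_1$ with probability $1/4$ and $D_2$ with probability $3/4$. Then $D$ is realizable, and
$$\mathbb E[D\mid x]=h_0(x),\qquad\Pr[D=h_0(x)\mid x]\ge\tfrac14,\qquad|D|\le\Lambda(x)/16.$$
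So $h_0(x)-D$ meets the conditions of Claim B.3 and is realizable too.

Draw $(s_1,s_2)$ realizing $D$. Then draw the pair $(s_3,s_4)$ realizing $h_0-D$ from its conditional law given $x$ and given $s_3-s_4=h_0(x)-(s_1-s_2)$. The two sides of this equation have the same law given $x$, so the law of $(x,s_3,s_4)$ is preserved. All four predictors are therefore calibrated. □

*Proof of Theorem 5.4.* We may assume that $\mathcal P$ is nonempty. Its $L^2$ closure $\mathcal Q$ is bounded, closed and convex, hence weakly compact. Since $p\mapsto N(Tp)$ is continuous in $L^2$, we have $N(Tp)\ge\alpha$ on $\mathcal Q$.

Sion's theorem (1958) allows a supremum and a minimum to be exchanged for a function that is affine and continuous in each variable on a product of convex sets, when the minimum is over a compact set. Thus
$$\sup_{h\in\mathcal K}\min_{p\in\mathcal Q}\mathbb E[h\,Tp]=\min_{p\in\mathcal Q}N(Tp)\ge\alpha.$$
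Choose $h\in\mathcal K$ for which the minimum exceeds $0.8\alpha$, and take the four stereotypes of Theorem 5.6. If $\bar p\in\mathcal P$, then, using $\mathbb E[h]=0$,
$$\sum_{j=1}^4|\mathrm{Cov}(Tp,s_j)|\ge\frac{\mathbb E[h\,Tp]}{768}=\frac{\mathbb E[h\,T\bar p]}{768}>\frac{\alpha}{960}.$$
One of the four terms therefore exceeds $\alpha/4000$. □

*Proof of Corollary 5.5.* Apply Theorem 5.4 to the convex set $\mathcal P$ of unseeded predictors with loss below $\mathrm{OPT}(\alpha)$. If $p$ is $(\alpha/4000)$-fair to the four stereotypes, then $\bar p\notin\mathcal P$. By Jensen's inequality, the loss of $p$ is at least that of $\bar p$. □

## C Proofs for Accurate Stereotypes and Group Fairness

*Proof of Theorem 5.7.* Take an integer $k\ge2/\epsilon$. Let $c$ be $v(x)$ rounded to the nearest multiple of $1/k$. With probability $1/k$, replace it by the rounded value of an independent individual. Then $\mathbb E[(c-v)^2]\le2/k\le\epsilon$.

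Condition on a value of $c$ with positive probability. Every individual still has positive probability, so $v$ is still nonconstant. Let $m=\mathbb E[y\mid c]$. Apply Theorem 5.1 to the conditional distribution and average over the seed. This shows that $\gamma(p^*-m)$ belongs to the set $\mathcal K$ of that distribution for all small $\gamma>0$. Since $c$ takes finitely many values, one $\gamma$ works for all of them. Applying Theorem 5.6 for each value of $c$ gives four predictors with
$$\mathbb E[v\mid s_j,c]=s_j,\qquad s_1-s_2+s_3-s_4=\gamma(p^*-m)/768.$$
The first identity implies calibration, and also $\mathbb E[(s_j-v)^2]\le\mathbb E[(c-v)^2]\le\epsilon$.

Exact parity implies $\mathbb E[p(y-m)]=0$. Since $\mathbb E[m(y-m)]=0$ as well,
$$\mathbb E[(p-y)^2]=\mathbb E[(p-m)^2]+\mathbb E[(m-y)^2]\ge\mathbb E[(m-y)^2].$$
Finally, $c$ and $y$ are independent given $v$. So $m$ predicts $y$ no better than $\mathbb E[y\mid v]$ does. □

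*Proof of Theorem 5.8.* **Upper bound.** Given a stereotype $s$, draw $x'$ from the law of $x$ given $s$, conditionally independently of $x$. Then $v'$ has the law of $v$, and $\mathrm{Cov}(f,s)=\mathrm{Cov}(f,v')\in[C_-(f),C_+(f)]$.

**Lower bound.** Write $f'=f(x')$. We first show that every pair $(x,x')$ with both marginals $P$ satisfies
$$\mathbb E\,|(f-f')(v-v')|\le8N(f).\tag{4}$$
Exchanging $x$ and $x'$ at random preserves the left side, so we may assume the law is symmetric. For a symmetric set $B$ of pairs, let $s_B=(v+v')/2$ on $B$ and $s_B=v$ elsewhere. It is calibrated, because $\mathbf 1_B\,(v-v')\,\varphi((v+v')/2)$ is antisymmetric. Symmetry also gives
$$\mathrm{Cov}(f,s_B)=\mathrm{Cov}(f,v)-\tfrac14\mathbb E[\mathbf 1_B(f-f')(v-v')].$$
Take $B$ to be the set where the product is negative, then the set where it is positive, and subtract. This proves (4).

Let $u$ and $r$ be $f$ and $v$ minus their respective medians. Assign them signs, breaking ties at zero randomly so that each sign is unbiased. Opposite sign patterns then have equal probability. So we can draw $x'$, with marginal $P$, from the pattern opposite to that of $x$. For this pair,
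$$|(u-u')(r-r')|=(|u|+|u'|)(|r|+|r'|)\ge|ur|+|u'r'|.$$
By (4), $2\,\mathbb E|ur|\le8N(f)$.

Now take any pair with both marginals $P$. Pointwise,
$$|(u-u')(r-r')|\ge(|u|-|u'|)(|r'|-|r|)\ge|ur'|-|ur|-|u'r'|.$$
Hence $\mathbb E|ur'|\le16N(f)$. Since $\Phi(f)$ is the difference of $\mathbb E[ur']$ under the increasing and decreasing couplings, $\Phi(f)\le32N(f)$.

**Independent scores.** Suppose $f$ is independent of $v$. Using only $f(x)$ and the seed, generate $v'$ with the law of $v$ and $\mathrm{Cov}(f,v')=C_\pm(f)$. Then $v$ and $v'$ are independent and identically distributed. So $s=(v+v')/2$ is calibrated, and $\mathrm{Cov}(f,s)=C_\pm(f)/2$.

For optimality, let $f$ and $v$ be independent fair bits, so that $C_\pm=\pm1/4$. For any stereotype $s$, the inequality $ab\le(a+b)^2/4$ and Jensen's inequality give
$$|\mathrm{Cov}(f,s)|=\Big|\mathbb E\big[\mathbb E[f-\tfrac12\mid s]\;\mathbb E[v-\tfrac12\mid s]\big]\Big|\le\tfrac14\mathrm{Var}(v\pm f)=\tfrac18.\qquad\square$$

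## D Analysis of the Post-Processing Algorithm

*Proof of Theorem 6.1.* Since $\varphi$ is nondecreasing, the constraint says that $\Phi(\varphi(p_0))\le\alpha$. Theorem 5.8 gives parity to all stereotypes.

Now let $p_0=p^*$, and let $p$ be any unseeded predictor with $N(p)\le\alpha/32$. Then $\Phi(p)\le\alpha$. Use the seed to generate a uniform $U$ with $p^*(x)=q_{p^*}(U)$, and define
$$\varphi(p^*)=\mathbb E[q_p(U)\mid p^*].$$
This $\varphi$ is nondecreasing. Both $q_p$ and $\psi$ are nondecreasing, so
$$\Phi(p)-\Phi(\varphi(p^*))=\mathbb E\big[\mathrm{Cov}(q_p(U),\psi(U)\mid p^*)\big]\ge0.$$
Thus $\varphi$ is feasible. By Jensen's inequality and the Fréchet–Hoeffding inequality,
$$\mathbb E[(\varphi(p^*)-p^*)^2]\le\mathbb E[(q_p(U)-q_{p^*}(U))^2]\le\mathbb E[(p-p^*)^2].$$
Squared loss equals squared distance to $p^*$ plus a constant. The algorithm's output therefore has no larger loss than $p$. □
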